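\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\Xp}{{\boldsymbol X}}
\newcommand{\Yp}{{\boldsymbol Y}}
\newcommand{\Zp}{{\boldsymbol Z}}
\newcommand{\Vp}{{\boldsymbol V}}
\newcommand{\Up}{{\boldsymbol U}}
\newcommand{\BBP}{{\mathbb P}}
\newcommand{\BBE}{{\mathbb E}}
\newcommand{\IND}{{\mathbb I}}
\newcommand{\Cost}{{\mathsf C}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\head}[1]{\medskip\noindent{\bf #1 }}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Entropy Cost of Confounding\\ for Discrete Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A temporally causal influence of one time series on another may
disappear when a third series is taken into account. We ask how small
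the entropy rate of that third series can be. The chain rule shows that
it is at least the directed information rate $I$, and for general
stationary processes this bound is tight. For Markov chains with
positive transitions, the answer is shown to be of order $\sqrt{I}$.
The lower bound allows feedback and holds for every stationary
finite-valued confounder, with any amount of memory. For weakly coupled,
balanced binary chains, the first-order cost is determined exactly: It is
the norm of the coupling coefficients as a linear functional on the Hardy
space $H^\infty$. The full trade-off between the entropy of the confounder
and the influence it leaves behind is also identified. For example, the
cost of explaining away an influence spread evenly over $k+1$ lags is
proportional to Landau's constant $G_k\sim(\log k)/\pi$. Changing only the
signs of the couplings, which does not affect $I$ to leading order,
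can raise this constant to order $\sqrt{k}$.
\end{abstract}

\section{Introduction}

\subsection{Directed information and confounding}

Let $\Xp=\{X_n\}$, $\Yp=\{Y_n\}$ and $\Zp=\{Z_n\}$ be jointly stationary,
finite-valued processes, and write $X^n=(\ldots,X_{n-1},X_n)$ for the whole
history of $\Xp$ up to time $n$. The {\em directed information
rate}~\cite{massey} and the {\em causal conditional directed information}
(CCDI) {\em rate}~\cite{kramer} are,
$$
I(\Xp\to\Yp)=I(Y_0;X^0|Y^{-1}),\qquad
I(\Xp\to\Yp\|\Zp)=I(Y_0;X^0|Y^{-1},Z^0).
$$
The first vanishes when $\Xp$ is of no help in predicting $\Yp$. The second
vanishes when it is of no help to someone who also observes $\Zp$.

For Markov chains, a likelihood ratio test for the first of these
hypotheses is given by Kontoyiannis and Skoularidou~\cite{KS}, and one for the
second by Theocharous, Gregoriou, Sapountzis and Kontoyiannis~\cite{TGSK}.
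In~\cite{TGSK} both tests are applied to 344 pairs of neural spike trains.
An influence is found in 85 cases, but only in 20 after conditioning on a
binary series that marks one epoch of the experiment, and the difference
is attributed to confounding.

A marker of this kind carries very little information per time step,
which suggests a question: {\em How much entropy must a process have in
order to explain away a given temporally causal influence?} We call the
answer the {\em confounding cost},
\begin{equation}
\Cost(\Xp\to\Yp):=\inf\big\{H(\Zp)\;:\;I(\Xp\to\Yp\|\Zp)=0\big\}.
\label{eq:cost}
\end{equation}
Here $H(\Zp)$ is the entropy rate, the law of $(\Xp,\Yp)$ is fixed, and
$\Zp$ ranges over all finite-valued processes jointly stationary with it.
The chain rule gives, for every $\Zp$,
\begin{equation}
I(\Xp\to\Yp)-I(\Xp\to\Yp\|\Zp)\leq H(\Zp),
\label{eq:linear}
\end{equation}
so the cost is at least $I:=I(\Xp\to\Yp)$. Our purpose is to find its true
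size for the Markov models on which the above tests are based.

\subsection{The cost of explaining away an influence}

\head{A square-root law.}
In Theorem~\ref{thm:sqrt} we show that, if $(\Xp,\Yp)$ is a Markov chain with
positive transitions, then~(\ref{eq:linear}) can be replaced by,
$$
I(\Xp\to\Yp)-I(\Xp\to\Yp\|\Zp)\leq K\sqrt{I}\;H(\Zp).
$$
The constant $K$ depends only on the order of the chain and on a lower bound
for its transition probabilities. Nothing is assumed about the memory of
$\Zp$, the size of its alphabet, or the way it interacts with the other two
processes. A matching construction gives,
$$
\Cost(\Xp\to\Yp)\asymp\sqrt{I(\Xp\to\Yp)}.
$$
So weak influences are much harder to explain away than~(\ref{eq:linear})
indicates.

\head{The exact constant.}
Suppose $\Xp$ and $\Yp$ are close to being independent sequences of fair
signs, and that $\Xp$ enters the conditional mean of $Y_n$ through the term
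$\epsilon(c_0X_n+\cdots+c_kX_{n-k})$. Then
$I\sim\frac{\epsilon^2}{2}\sum_jc_j^2$ as $\epsilon\to0$.
In Theorem~\ref{thm:sharp} we show that,
\begin{equation}
\lim_{\epsilon\to0}\frac{\Cost(\Xp\to\Yp)}{\epsilon}
=\max\Big\{\sum_{j=0}^kc_j\phi_j\;:\;
\Big|\sum_{j\geq0}\phi_jz^j\Big|\leq1\ \mbox{for all}\ |z|<1\Big\}.
\label{eq:intro}
\end{equation}
The right-hand side is a classical extremal problem of complex
analysis~\cite[Chapter~8]{duren}. Analytic functions appear because the null
hypothesis restricts the dependence of $\Yp$ on the past of $\Xp$, while leaving
the reverse dependence free. The theorem also gives the cost of removing any
fixed fraction of the influence.

Section~\ref{s:examples} contains examples, including pairs of chains
with asymptotically equal directed information and very different costs.
All proofs are collected in the Appendix.

\head{Common information.}
The closest earlier notion is Wyner's common information~\cite{wyner} of two
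random variables, $C_W(X;Y)=\min\{I(W;X,Y):I(X;Y|W)=0\}$. Wyner's formula for a
symmetric binary pair already shows that $C_W\sim\sqrt{2I(X;Y)}$ near
independence, so the exponent $1/2$ is known in that memoryless case. Huang, Xu,
Zheng and Wornell~\cite{huang} express a local version of $C_W$ as a nuclear
norm. The relaxed constraint $I(X;Y|W)\leq\delta$ also goes back to
Wyner, and the resulting problem is solved for Gaussian vectors by Sula and
Gastpar~\cite{sula}. Minimizing $H(W)$ in place of $I(W;X,Y)$ leads to the common
entropy and to the exact common information~\cite{KLE,YT}.

All of these ask for conditional independence, exact or approximate, which is
a symmetric requirement. We show that the cost~(\ref{eq:cost}) reduces to $C_W$
for memoryless pairs. With memory, even without feedback, it can be strictly
smaller than the entropy rate needed for conditional independence. We are not
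aware of earlier work on~(\ref{eq:cost}). Our constructions use the soft covering
method of Wyner~\cite{wyner} and Han and Verd\'u~\cite{HV}, in the form given by
Cuff~\cite{cuff}.

\head{Sensitivity analysis.}
The idea of asking how strong a confounder would have to be is due to
Cornfield et al.~\cite{cornfield}; see also~\cite{DV}. For random variables,
entropy is used as the measure of strength by Kocaoglu et al.~\cite{kocaoglu}
and, for mediators, by Finkelstein et al.~\cite{finkelstein}. For time series,
Alexandre and Finc~\cite{AF} attach to each Granger-causal edge the strength of
the weakest hidden driver, within a specified class, that accounts for it. As they
note, this bounds the strength of the weakest driver only from above. The lower
bounds here, for a different measure of strength, apply to all stationary
finite-valued processes.

\head{Confounders.}
The CCDI rate does not distinguish a common cause from a mediator, and
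definition~(\ref{eq:cost}) admits both. To describe a process that acts like an
external stimulus, we call $\Zp$ {\em exogenous} if
$I(Z_0;X^{-1},Y^{-1}|Z^{-1})=0$. Our lower bounds do not require exogeneity. The
upper bounds in both main theorems are achieved by exogenous {\em binary}
processes, up to a residual CCDI rate of order $I^2$. The residual is then removed
by a component of negligible entropy, which need not be exogenous.

\section{The confounding cost}

\subsection{Basic definitions}

Processes are two-sided, finite-valued and jointly stationary, and logarithms
are natural. The alphabets of $\Xp$ and $\Yp$ are $A$ and $B$, with $\ell=|B|$.
We write $V_n=(X_n,Y_n)$ and $X_i^j=(X_i,\ldots,X_j)$, and conditioning on a
boldface symbol means conditioning on the entire trajectory. The letter $K$
denotes a constant that may change from line to line.

By stationarity and martingale convergence, the CCDI rate defined above equals
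the limit of $\frac1n\sum_{i=1}^nI(Y_i;X_1^i|Y_1^{i-1},Z_1^i)$, which is the
definition used in~\cite{TGSK}. We will need the standard identity,
\begin{equation}
H(\Up,\Zp)=H(\Zp)+H(U_0|U^{-1},\Zp),
\label{eq:chain}
\end{equation}
which follows on expanding $H(U_1^n|Z_1^n)$ by the chain rule. Since
$H(\Up,\Zp)\geq H(\Up)$, it gives,
\begin{equation}
I(U_1^n;\Zp|U^0)=nI(U_0;\Zp|U^{-1})\leq nH(\Zp),\qquad n\geq1.
\label{eq:budget}
\end{equation}
In particular $I(Y_0;Z^0|Y^{-1})\leq H(\Zp)$, which proves~(\ref{eq:linear}).

For $\delta\geq0$, let,
$$
\Cost_\delta(\Xp\to\Yp):=\inf\big\{H(\Zp):I(\Xp\to\Yp\|\Zp)\leq\delta\big\},
$$
and let $\Cost^{\rm ex}_\delta(\Xp\to\Yp)\geq\Cost_\delta(\Xp\to\Yp)$ be the same
infimum over exogenous binary processes. We usually omit the arguments. Taking
$\Zp=\Yp$ shows that $\Cost=\Cost_0\leq\log\ell$. The first proposition says that
a small residual influence can always be removed exactly, at a small price.

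\begin{proposition}[Continuity at zero]
\label{prop:exact}
There is a constant $K$, depending only on $\ell$, such that every stationary pair
$(\Xp,\Yp)$ satisfies,
$$
\Cost\leq\Cost_\delta+K\delta^{1/3}\log(1/\delta),\qquad 0<\delta\leq1/2.
$$
\end{proposition}

\begin{proposition}[Memoryless pairs]
\label{prop:wyner}
If the pairs $(X_n,Y_n)$ are i.i.d., then $\Cost(\Xp\to\Yp)=C_W(X_0;Y_0)$.
\end{proposition}

These are proved in Appendices~\ref{app:exact} and~\ref{app:wyner}.
Although~(\ref{eq:cost}) demands an exact zero, the answer is Wyner's quantity
rather than the exact common information, which can be strictly
larger~\cite{YT}. The reason is that causal conditioning lets $\Zp$ correct small
errors one step at a time.

\subsection{The confounding cost of Markov chains}
\label{s:markov}

The following theorem is proved in Appendix~\ref{app:sqrt}. It does not assume
that $\Yp$ by itself is a Markov chain.

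\begin{theorem}[Square-root law]
\label{thm:sqrt}
For each $k\geq1$ and $\kappa>0$ there is a constant $K$ with the following
property. Let $\{(X_n,Y_n)\}$ be a stationary Markov chain of order at most $k$,
all of whose transition probabilities are at least $\kappa$, and write
$I=I(\Xp\to\Yp)$. Then:
\begin{enumerate}
\item[$(i)$] For every process $\Zp$,
$$I-I(\Xp\to\Yp\|\Zp)\leq K\sqrt{I}\,H(\Zp).$$
\item[$(ii)$] If $I\leq1/K$, there is an exogenous binary process $\Zp$ with,
$$H(\Zp)\leq K\sqrt{I}\quad\mbox{and}\quad I(\Xp\to\Yp\|\Zp)\leq KI^2.$$
\item[$(iii)$] The confounding cost satisfies
$\sqrt{I}/K\leq\Cost(\Xp\to\Yp)\leq K\sqrt{I}$.
\end{enumerate}
\end{theorem}

By~$(i)$, even halving the influence takes an entropy rate of order $\sqrt I$.

Some hypothesis beyond stationarity is necessary. Let $\Xp$ be i.i.d.\ fair
signs, let $\Theta$ be an independent uniform residue modulo $L$, and let
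$Y_n=X_n$ when $n\equiv\Theta$, with $Y_n$ an independent fair sign otherwise.
Then $I=(\log2)/L$. The process $Z_n=X_n\IND_{\{n\equiv\Theta\}}$ has this same
entropy rate and removes the influence, so $\Cost=I$.

The inequality in~$(i)$ is also one-sided. If $\Xp,\Yp$ are independent sequences of
fair signs and $Z_n=X_nY_n\IND_{\{n\equiv\Theta\}}$, then $I=0$ while
$I(\Xp\to\Yp\|\Zp)=H(\Zp)$. Thus a process can create as much influence as it has
entropy, by the parity mechanism of the simulated example in~\cite{TGSK}.

\subsection{Weakly coupled binary processes}
\label{s:binary}

Now let $A=B=\{-1,1\}$, and define,
$$
r_j={\rm Cov}(X_{-j},Y_0),\qquad \Gamma=H(X_0)+H(Y_0)-H(\Xp,\Yp).
$$
The next bound is nonasymptotic and needs no Markov assumption. It is useful
under weak dependence, when the $r_j$ are of first order and $\Gamma$ is of second
order. Its proof is in Appendix~\ref{app:cov}.

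\begin{proposition}[Cross-covariance bound]
\label{prop:cov}
Let $\{\phi_j\}_{j\in\mathbb Z}$ be real and finitely supported, with
$|\sum_j\phi_jz^j|\leq1$ on $|z|=1$, and let $T=\sum_j\phi_j(X_{-j}-\BBE X_0)$.
\begin{enumerate}
\item[$(i)$] If $\phi_j=0$ for all $j<0$ then, for every process $\Zp$,
$$
\sum_j\phi_jr_j\leq H(\Zp)+\Gamma+\sqrt{2\,\BBE(T^2)\,I(\Xp\to\Yp\|\Zp)}.
$$
\item[$(ii)$] If $\Xp$ and $\Yp$ are conditionally independent given $\Zp$, then
$\sum_j\phi_jr_j\leq H(\Zp)+\Gamma$, with no restriction on the support of $\phi$.
\end{enumerate}
\end{proposition}

Let $\mathcal S$ be the set of real sequences $\phi=(\phi_0,\phi_1,\ldots)$ whose
power series is bounded by~1 in the open unit disc. This is a closed convex
subset of the unit ball of $\ell^2$. Taking Fej\'er means shows that its finitely
supported elements are dense in it. For square-summable $c=(c_0,c_1,\ldots)$ and
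$\rho\geq0$, define,
\begin{align}
\|c\|_*&:=\max_{\phi\in\mathcal S}\,\langle c,\phi\rangle,\nonumber\\
\Lambda(c,\rho)&:=\min_{\|d\|_2\leq\rho}\|c-d\|_*
=\max_{\phi\in\mathcal S}\big\{\langle c,\phi\rangle-\rho\|\phi\|_2\big\}.
\label{eq:Lambda}
\end{align}
The last equality is the minimax theorem~\cite{sion}, applied to
$\langle c-d,\phi\rangle$ on two weakly compact convex sets. Note that
$\|c\|_\infty\leq\|c\|_*\leq\|c\|_2$. Finite vectors are extended by zeros.

\begin{theorem}[Sharp asymptotics]
\label{thm:sharp}
Fix $k\geq1$, a real vector $c=(c_0,\ldots,c_k)$, and a function
$g:B^k\to\mathbb R$. For each small $\epsilon>0$, let $\{(X_n,Y_n)\}$ be a
stationary Markov chain of order at most $k$ on $\{-1,1\}^2$ with,
\begin{align}
\BBE[X_0|X^{-1},Y^{-1}]&=O(\epsilon),\label{eq:modelX}\\
\BBE[Y_0|X^0,Y^{-1}]&=\epsilon\sum_{j=0}^kc_jX_{-j}
+\epsilon g(Y_{-k}^{-1})+O(\epsilon^2).\label{eq:modelY}
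\end{align}
Then, as $\epsilon\to0$:
\begin{enumerate}
\item[$(i)$] $I(\Xp\to\Yp)=\frac12\epsilon^2\|c\|_2^2+o(\epsilon^2)$.
\item[$(ii)$] $\Cost(\Xp\to\Yp)=\epsilon\|c\|_*+o(\epsilon)$.
\item[$(iii)$] For each $\rho>0$ and $\delta=\frac12\epsilon^2\rho^2$, both
$\Cost_\delta(\Xp\to\Yp)$ and $\Cost^{\rm ex}_\delta(\Xp\to\Yp)$ are equal to
$\epsilon\Lambda(c,\rho)+o(\epsilon)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sharp} is proved in Appendix~\ref{app:sharp}. Its assumptions
cover logistic autoregressions whose coefficients are fixed multiples of
$\epsilon$, and~(\ref{eq:modelX}) permits feedback as strong as the influence
itself. By~$(iii)$, when any fixed fraction of the influence may remain, large
alphabets and mediators have no first-order advantage over a binary stimulus.

\head{Computation.}
The Carath\'eodory--Fej\'er theorem, in Schur's form~\cite{schur}, states that
$\phi_0,\ldots,\phi_k$ are the first Taylor coefficients of an analytic function
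$f$ bounded by~1 in the disc if and only if the lower triangular Toeplitz matrix
$(\phi_{j-i})_{0\leq i\leq j\leq k}$ has operator norm at most~1. For real data,
averaging $f(z)$ and $\overline{f(\bar z)}$ makes all the coefficients real.
So $\|c\|_*$ is the norm of the functional $\langle c,\cdot\rangle$ on the space of
these matrices. Extend it to all real matrices by the Hahn--Banach theorem. Since
the dual of the operator norm is the nuclear norm, this gives,
\begin{equation}
\|c\|_*=\min\Big\{\|M\|_{\rm nuc}\;:\;M\in\mathbb R^{(k+1)\times(k+1)},\;
\sum_{i=0}^{k-j}M_{i+j,i}=c_j\ \mbox{for}\ 0\leq j\leq k\Big\}.
\label{eq:nuclear}
\end{equation}
This is a finite semidefinite program, and the confounder in the proof is built
from the singular vectors of its solution. The entries of $M$ above the diagonal
are unconstrained. They correspond to a dependence of $\Xp$ on the past of $\Yp$,
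which the confounder is free to introduce.

\section{Examples}
\label{s:examples}

In this section $\Xp$ consists of i.i.d.\ fair signs and, given $\Xp$, the $Y_n$
are independent signs with means $\epsilon\sum_jc_jX_{n-j}$. There is no
feedback, and $r_j=\epsilon c_j$ for all $j\in\mathbb Z$. The limit
$\epsilon\to0$ is always taken with $k$ fixed.

\head{A. Two lags.}
For $k=1$ the constraint on $\phi$ is $|\phi_1|\leq1-\phi_0^2$. Therefore,
$$
\|(2,0)\|_*=\|(2,1)\|_*=2,\qquad\|(1,2)\|_*=17/8.
$$
Passing from $c=(2,0)$ to $c=(2,1)$ increases the directed information by a
quarter and leaves the cost unchanged to first order. Reversing the order of the two
coefficients then preserves the directed information and increases the cost.

\head{B. Equal weights.}
If $c_0=\cdots=c_k=1$, then $\|c\|_*$ is the largest possible value of
$\phi_0+\cdots+\phi_k$. This was found by Landau~\cite{landau}, and we obtain,
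$$
\lim_{\epsilon\to0}\frac{\Cost(\Xp\to\Yp)}{\epsilon}
=G_k:=\sum_{j=0}^k\gamma_j^2,\qquad\gamma_j=4^{-j}\binom{2j}{j},
$$
where $G_k\sim(\log k)/\pi$ for large $k$. An optimal matrix
in~(\ref{eq:nuclear}) is $M_{j,i}=\gamma_{k-j}\gamma_i$.

\head{C. Changing signs.}
Let $k+1$ be a power of two and let $c_j=\pm1$ be the Rudin--Shapiro signs, for which
$|\sum_jc_jz^j|\leq\sqrt{2(k+1)}$ in the disc~\cite{rudin}. Taking
$\phi=c/\sqrt{2(k+1)}$ gives,
$$
\sqrt{(k+1)/2}\leq\|c\|_*\leq\sqrt{k+1}.
$$
Here and in~B, $I\sim(k+1)\epsilon^2/2$, and the covariances $r_j$ have the same
magnitudes. Yet the two costs differ by a factor of order $\sqrt k/\log k$.

\head{D. Conditional independence.}
Apply Proposition~\ref{prop:cov}~$(ii)$ with the Fej\'er means of $c(z)/|c(z)|$,
where $c(z)=\sum_jc_jz^j$. Since $\Gamma=O(\epsilon^2)$, any $\Zp$ that makes $\Xp$ and
$\Yp$ conditionally independent has,
$$
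H(\Zp)\geq\frac{\epsilon}{2\pi}\int_0^{2\pi}|c(e^{{\rm i}\omega})|\,d\omega
-o(\epsilon).
$$
For $c=(1,1)$ the coefficient of $\epsilon$ is $4/\pi$, whereas $G_1=5/4<4/\pi$.
So removing the temporally causal influence is strictly cheaper than removing the
dependence, even though the directed and mutual information rates coincide in
this example.

\head{Concluding remarks.}
The results above concern the laws of the processes, and their constants
deteriorate as $\kappa\to0$. We therefore draw no conclusion about the sparse spike
trains of~\cite{TGSK}. Three questions remain open. First, the sharp constant is
obtained only in the setting of Theorem~\ref{thm:sharp}. Second, we do not know
whether an exogenous process can achieve an exact zero at the same first-order
cost. Third, our confounders have long memory. If the triple $\{(X_n,Y_n,Z_n)\}$ is
required to be Markov of order $k$, with zero transitions allowed, the cost is
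still at least $\sqrt I/K$, and for small $I$ it is at most $K\sqrt I\log(1/I)$;
see the end of Appendix~\ref{app:sqrt}. We do not know whether the logarithm is
needed.

\appendix
\section{Appendix}

Throughout, $h_2$ is the binary entropy function.

\subsection{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}

The argument is a step-by-step version of the mixture decompositions used for
exact synthesis in~\cite{KLE,YT}. Let $\tau=\delta^{1/3}$. Since
$\Cost\leq\log\ell$, we may assume that $(\ell+2)\tau\leq1/2$. Take any $\Zp$ with
$I(\Xp\to\Yp\|\Zp)\leq\delta$, and put,
\begin{equation}
\mu_i(y)=\BBP(Y_i=y|X^i,Y^{i-1},Z^i),\qquad\nu_i(y)=\BBP(Y_i=y|Y^{i-1},Z^i),
\label{eq:munu}
\end{equation}
so that $\BBE D(\mu_i\|\nu_i)\leq\delta$. Define,
$$
B_i=\{y:\nu_i(y)\geq\tau\},\qquad
\lambda_i=\min\Big\{1,\min_{y\in B_i}\frac{\mu_i(y)}{\nu_i(y)}\Big\}.
$$
Using an independent i.i.d.\ sequence of uniform variables, set $F_i$ equal to a new
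symbol $*$ with probability $\IND_{\{Y_i\in B_i\}}\lambda_i\nu_i(Y_i)/\mu_i(Y_i)$,
and set $F_i=Y_i$ otherwise. Then $Z'_i=(Z_i,F_i)$ is jointly stationary with $\Vp$.

Since $F^{i-1}$ is a function of $(V^{i-1},Z^{i-1})$ and independent noise, the law
of $Y_i$ given $(X^i,Y^{i-1},Z^i,F^{i-1})$ is still $\mu_i$. Under this conditioning,
the event $\{Y_i=y,F_i=*\}$ has probability $\lambda_i\nu_i(y)\IND_{\{y\in B_i\}}$.
So, if $F_i=*$, the conditional law of $Y_i$ is $\nu_i(\cdot|B_i)$, which depends only
on $(Y^{i-1},Z^i)$. If $F_i\neq*$, then $Y_i=F_i$. Hence
$I(\Xp\to\Yp\|\Zp')=0$.

The function $\varphi(u)=u\log u-u+1$ is nonnegative, and it is at least
$(1-u)^2/2$ on $[0,1]$. Thus
$D(\mu_0\|\nu_0)=\sum_y\nu_0(y)\varphi(\mu_0(y)/\nu_0(y))\geq\tau(1-\lambda_0)^2/2$,
and,
$$
\pi:=\BBP(F_0\neq*)=1-\BBE[\lambda_0\nu_0(B_0)]
\leq\sqrt{2\delta/\tau}+\ell\tau\leq(\ell+2)\tau.
$$
The result follows from
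$H(\Zp')\leq H(\Zp)+H(F_0)\leq H(\Zp)+h_2(\pi)+\pi\log\ell$. \qed

\subsection{Two constructions}
\label{app:lemmas}

Here $\Vp$ is a stationary Markov chain of order at most $k$, and $P_s$ is the law
of $V_1^n$ given $V_{1-k}^0=s$, for each state $s$ of positive probability. The
first lemma converts an auxiliary variable that carries little information about
$V_1^n$ into an exogenous process of small entropy.

\begin{lemma}[Compression]
\label{lem:compress}
Let $R,\delta\geq0$. Suppose that, for every $n$ and $s$, there is a finite-valued
$W$, jointly distributed with $V_1^n\sim P_s$, such that for each $s$ the
information density $\imath=\log[P(V_1^n|W)/P_s(V_1^n)]$ and the conditional
directed information satisfy,
\begin{equation}
\lim_{n\to\infty}\BBP(\imath>nR)=0,\qquad
\limsup_{n\to\infty}\frac1n\sum_{i=1}^nI(Y_i;X_1^i|Y_1^{i-1},W)\leq\delta.
\label{eq:hyp}
\end{equation}
Then, for any $R'>R$, $\delta'>\delta$ and integer $t>e^R$, there is an exogenous
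$\Zp$ with at most $t$ values, such that $H(\Zp)\leq R'$ and
$I(\Xp\to\Yp\|\Zp)\leq\delta'$.
\end{lemma}

\noindent{\sc Proof. }
Let $N=\lceil e^{nR''}\rceil$, where $R<R''<\min\{R',\log t\}$. All $o(1)$ terms refer
to $n\to\infty$.

{\em Step 1: One block.}
Fix $s$, draw $N$ independent copies $w_1,\ldots,w_N$ of $W$, and let
$\tilde P=\frac1N\sum_uP(\cdot|w_u)$. The soft covering bound~\cite{cuff} is,
$$
\BBE\|\tilde P-P_s\|_1\leq2\BBP(\imath>nR)+\sqrt{e^{nR}/N}=o(1).
$$
Indeed, $\tilde P(v)/P_s(v)$ is an average of $N$ independent terms $e^{\imath}$ of
mean one. Those exceeding $e^{nR}$ account for the first term, and the average of the
truncated terms has variance at most $e^{nR}/N$.

Let $U$ be uniform on $\{1,\ldots,N\}$ and let $\tilde V_1^n\sim P(\cdot|w_U)$. The
nonnegative quantity
$\frac1n\sum_iI(\tilde Y_i;\tilde X_1^i|\tilde Y_1^{i-1},U)$, averaged over the
choice of the $w_u$, equals the normalized sum in~(\ref{eq:hyp}). By Markov's
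inequality we can fix the $w_u$ so that it is at most $\delta+o(1)$ and, at the same
time, $\|\tilde P-P_s\|_1=o(1)$.

A maximal coupling now gives $V_1^n\sim P_s$ with
$\pi:=\BBP(V_1^n\neq\tilde V_1^n)=o(1)$. Conditioning on the indicator of this event
shows that each of $H(Y_i|Y_1^{i-1},U)$ and $H(Y_i|X_1^i,Y_1^{i-1},U)$ is within
$h_2(\pi)+\pi\log\ell$ of its counterpart for $\tilde V_1^n$. So we have a joint law
$J_s$ of $(U,V_1^n)$ under which $U$ is uniform, $V_1^n\sim P_s$, and,
\begin{equation}
\sum_{i=1}^nI(Y_i;X_1^i|Y_1^{i-1},U)\leq n(\delta+o(1)).
\label{eq:block}
\end{equation}

{\em Step 2: The process.}
Cut $\Vp$ into blocks of length $n$, and let $S_j$ be the state just before
block~$j$. Independently for each $j$ given $\Vp$, draw $U_j$ from its conditional
law under $J_{S_j}$ given the contents of block~$j$. By the Markov property, given
all earlier blocks and indices, the pair consisting of $U_j$ and block~$j$ has law
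$J_{S_j}$. In particular, $U_j$ is uniform and independent of all earlier blocks
and indices.

For large $n$ we have $t^n\geq N$. Define $\Zp$ by writing the base-$t$ digits of
$U_j-1$ in the positions of block~$j-1$. Finally, shift $(\Vp,\Zp)$ by an independent
uniform $\Theta\in\{1,\ldots,n\}$. This makes the pair stationary and does not change
the law of $\Vp$.

Conditioning on $\Theta$ changes a sum such as
$\sum_{i=1}^LH(Y_i|Y_1^{i-1},Z_1^i)$ by at most $H(\Theta)=\log n$, whatever $L$ is.
So all rates may be computed with the blocks known. Then
$H(\Zp)=\frac1n\log N\leq R'$ for large $n$. The index being written during a block
is independent of the earlier indices and of $\Vp$ up to the end of that block.
Hence $H(Z_0|Z^{-1},V^{-1})=H(\Zp)$, that is, $\Zp$ is exogenous.

Throughout block $j$, the history of $\Zp$ determines $U_j$. So the sum of
$H(Y_i|Y_1^{i-1},Z_1^i)$ over this block is at most the entropy of its $Y$ values
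given $(U_j,S_j)$, plus $H(S_j)$. In $H(Y_i|X_1^i,Y_1^{i-1},Z_1^i)$, the conditioning
may be reduced without loss to $U_j$, $S_j$ and the earlier $X$ and $Y$ values in the
block, including $X_i$. Subtracting and using~(\ref{eq:block}),
$$
I(\Xp\to\Yp\|\Zp)\leq\delta+o(1)+\frac kn\log(|A||B|),
$$
which is less than $\delta'$ for large $n$. \qed

For the second lemma, assume that all transition probabilities are at least
$\kappa$, and factor them as
$p(x_0|x_{-k}^{-1},y_{-k}^{-1})\,q(y_0|x_{-k}^0,y_{-k}^{-1})$. Both factors are at least
$\kappa$. Write $p_i(x)=p(x|X_{i-k}^{i-1},Y_{i-k}^{i-1})$ and
$q_i(y)=q(y|X_{i-k}^i,Y_{i-k}^{i-1})$, and let,
\begin{equation}
\eta=\max\big|q(y_0|x_{-k}^0,y_{-k}^{-1})-q(y_0|\tilde x_{-k}^0,y_{-k}^{-1})\big|,
\label{eq:eta}
\end{equation}
where the maximum is over all arguments.

Fix $n$ and $s$. For $u$ in a finite set and $1\leq i\leq n$, suppose we are given
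functions $a_{u,i}(x)$, which may also depend on $V_1^{i-1}$, and $b_{u,i}(y)$, which may
also depend on $Y_1^{i-1}$ but not on $\Xp$. Assume that
$\sum_xa_{u,i}(x)=\sum_yb_{u,i}(y)=0$. Let $\sigma\geq\sqrt\eta$ be an upper bound on
all row sums and all column sums of the array
$\|a_{u,i}\|_\infty+\|b_{u,i}\|_\infty$, and assume that $\sigma\leq\kappa/8$.

Let $W=\{\xi_u\}$ be i.i.d.\ fair signs. Given $W$, generate
$X_1,Y_1,\ldots,X_n,Y_n$ in this order, from the conditional probabilities,
\begin{align*}
p_i^W(x)&=p_i(x)+\sum_u\big(\xi_u-\BBE[\xi_u|V_1^{i-1}]\big)a_{u,i}(x),\\
q_i^W(y)&=q_i(y)+\sum_u\big(\xi_u-\BBE[\xi_u|V_1^{i-1},X_i]\big)b_{u,i}(y).
\end{align*}
The conditional expectations refer to the joint law already constructed, so the
recursion is well defined. All these probabilities are at least $3\kappa/4$.

\begin{lemma}[Perturbation]
\label{lem:perturb}
In this construction, with implied constants depending only on $\kappa$:
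\begin{enumerate}
\item[$(i)$] The law of $V_1^n$ is exactly $P_s$.
\item[$(ii)$] The information density is
$\imath=\sum_{i=1}^n[D(p_i^W\|p_i)+D(q_i^W\|q_i)]$ plus a zero-mean term of variance
$O(n)$. Each of these relative entropies is $O(\sigma^2)$.
\item[$(iii)$] There are functions $f_j$ such that, uniformly over $j$ and all
realizations,
\begin{equation}
q_j^W(y)=q_j(y)-\sum_{i=1}^j\sum_u\frac{a_{u,i}(X_i)}{p_i(X_i)}\,b_{u,j}(y)
+f_j(y,Y_1^{j-1},W)+O(\sigma^4).
\label{eq:cancel}
\end{equation}
\end{enumerate}
\end{lemma}

\noindent{\sc Proof. }
The perturbations have zero conditional mean given the symbols generated so far,
which proves~$(i)$.

Number the $2n$ symbols by $r$. Let $g_{u,r}$ be $a_{u,i}(X_i)/p_i(X_i)$ if the $r$th
symbol is $X_i$, and $b_{u,i}(Y_i)/q_i(Y_i)$ if it is $Y_i$. The row and column sums
of $|g_{u,r}|$ are at most $\sigma/\kappa$. Let $\mathcal D_r$ denote the first $r$
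symbols, and $\hat\xi_{u,r}=\BBE[\xi_u|\mathcal D_r]$. Then,
$$
\frac{P(\mathcal D_r|W)}{P_s(\mathcal D_r)}=\prod_{l\leq r}(1+L_l),
\qquad L_l=\sum_u(\xi_u-\hat\xi_{u,l-1})g_{u,l},
\qquad|L_l|\leq\frac{2\sigma}{\kappa}\leq\frac14.
$$
The conditional mean of $\log(1+L_l)$ given $(W,\mathcal D_{l-1})$ is the
corresponding relative entropy in~$(ii)$. This is at most the $\chi^2$ divergence,
and hence at most $4\sigma^2/\kappa^2$. The remainders are bounded martingale
differences, which proves~$(ii)$.

For~$(iii)$, fix $u$ and write $L_l=\xi_ug_{u,l}+E_l$, where,
$$
E_l=\sum_{u'\neq u}\xi_{u'}g_{u',l}-\sum_{u'}\hat\xi_{u',l-1}g_{u',l}
$$
does not involve $\xi_u$ and satisfies $|E_l|\leq2\sigma/\kappa$. By Bayes' rule,
\begin{equation}
\BBE\big[\xi_u\big|\mathcal D_r,\{\xi_{u'}\}_{u'\neq u}\big]
=\tanh\Big(\sum_{l\leq r}{\rm artanh}\frac{g_{u,l}}{1+E_l}\Big)
=\sum_{l\leq r}g_{u,l}(1-E_l)+O(\sigma^3).
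\label{eq:bayes}
\end{equation}
This shows first that $\hat\xi_{u,r}=O(\sigma)$ for all $u$ and $r$. Consequently
$\BBE[E_l|\mathcal D_r]=O(\sigma^2)$ for $l\leq r$, and averaging~(\ref{eq:bayes})
over the other signs gives,
$$
\hat\xi_{u,r}=\sum_{l\leq r}g_{u,l}+O(\sigma^3).
$$
Substituting this into the definition of $q_j^W$ gives the first two terms
in~(\ref{eq:cancel}), an error $O(\sigma^4)$, and the further terms,
$$
\sum_u\xi_ub_{u,j}(y)-\sum_{i<j}\sum_u\frac{b_{u,i}(Y_i)}{q_i(Y_i)}\,b_{u,j}(y).
$$
These depend on $\Xp$ only through the $q_i$. Replacing the $X$ arguments of each
$q_i$ by a fixed string changes them by $O(\eta\sigma^2)=O(\sigma^4)$, and defines
$f_j$. \qed

\subsection{Proof of Proposition~\ref{prop:wyner}}
\label{app:wyner}

Recall that the minimum defining $C_W$ is attained by a finite-valued $W$ and, by
the usual support reduction, is not lowered by allowing general
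ones~\cite{wyner}. Suppose $I(\Xp\to\Yp\|\Zp)=0$ and let $W=(V^{-1},Z^0)$. Then
$I(X_0;Y_0|W)=0$ by the chain rule, and independence together
with~(\ref{eq:budget}) gives,
$$C_W\leq I(V_0;W)=I(V_0;Z^0|V^{-1})\leq H(\Zp).$$

Conversely, take $n$ independent copies of an optimal triple $(W,X,Y)$. By the law of
large numbers, (\ref{eq:hyp}) holds with $\delta=0$ and any $R>C_W$.
Lemma~\ref{lem:compress} gives $\Cost_{\delta'}\leq C_W$ for every $\delta'>0$, and
Proposition~\ref{prop:exact} gives $\Cost\leq C_W$. \qed

\subsection{Proof of Theorem~\ref{thm:sqrt}}
\label{app:sqrt}

Constants in this section depend only on $k$ and $\kappa$; note that
$|A||B|\leq1/\kappa$. Let $\theta=(1-\kappa^k)^{1/k}$, and recall $\eta$
from~(\ref{eq:eta}).

\begin{lemma}
\label{lem:mixing}
Under the assumptions of Theorem~\ref{thm:sqrt}:
\begin{enumerate}
\item[$(i)$] $\frac12\kappa^{2k+1}\eta^2\leq I\leq\ell\eta^2/\kappa$.
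\item[$(ii)$] Fix $i\leq j$, $y\in B$, and the values of $X^i$ and $Y^{j-1}$. Generate
$X_{i+1}^j$ either $(a)$~from its conditional law given $(X^i,Y^{j-1})$, or
$(b)$~successively from the kernel $p$, with the $Y$ values held fixed. In both cases,
changing $X^i$ changes the expectation of $q_j(y)$ by at most $K\eta\theta^{j-i}$.
\end{enumerate}
\end{lemma}

\noindent{\sc Proof. }
Let $\bar q(y)=\BBE[q_0(y)|Y^{-1}]$, so that $I=\BBE D(q_0\|\bar q)$. Since
$\bar q\geq\kappa$ and $|q_0-\bar q|\leq\eta$, the upper bound in~$(i)$ follows by
comparison with the $\chi^2$ divergence. For the lower bound, take arguments that
achieve the maximum in~(\ref{eq:eta}). The event $\{Y_{-k}^{-1}=y_{-k}^{-1}\}$ has
probability at least $\kappa^k$, and on it one of the two values of $q$
in~(\ref{eq:eta}) differs from $\bar q(y_0)$ by at least $\eta/2$. Every value of
$X_{-k}^0$ has probability at least $\kappa^{k+1}$ given $(V^{-k-1},Y_{-k}^{-1})$, and
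hence also given $Y^{-1}$. Pinsker's inequality now gives the lower bound.

Part $(ii)$ is Doeblin's argument. In both cases the $X$ values form an inhomogeneous
Markov chain of order $k$. For $i\leq l<j-k$, the law of $X_{l+1}^{l+k}$ given $X^l$ is
proportional to $w(x)\psi(x)$, where $\kappa^k\leq w\leq1$ and $\psi$ does not depend
on $X^l$. In case~$(a)$, $w$ is the $k$-step transition probability of $\Vp$, and
$\psi$ is the probability of the given $Y_{l+k+1}^{j-1}$ conditional on
$V_{l+1}^{l+k}$. In case~$(b)$, $\psi=1$. So this law dominates
$\kappa^k\psi/\sum_x\psi(x)$. Two copies of the chain can therefore be made to merge
with probability at least $\kappa^k$ in each successive block of length~$k$. They then
agree on $X_{j-k}^j$ except with probability $K\theta^{j-i}$. \qed

If $\eta=0$, then $I=0$ and the theorem is trivial, so assume that $\eta>0$.

\head{Part $(i)$.}
Let $\mu=\mu_0$ and $\nu=\nu_0$ be as in~(\ref{eq:munu}), and put
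$f=q_0/\bar q-1$. The variational formula for relative entropy gives,
$$
D(\mu\|\nu)\geq\sum_y\mu\log(1+f)-\log\sum_y\nu(1+f)
\geq\sum_y\mu\log(1+f)-\sum_y\nu f.
$$
The left-hand side has mean $I(\Xp\to\Yp\|\Zp)$, and the first term on the right has
mean $I$. Also $\sum_y\bar qf=0$, and $\nu$ and $\bar q$ are functions of
$(Y^{-1},Z^0)$. By the Cauchy--Schwarz inequality, with $\|\cdot\|$ the norm in
$L^2(\BBP)$,
\begin{align}
I-I(\Xp\to\Yp\|\Zp)
&\leq\sum_y\BBE\big[(\nu(y)-\bar q(y))f(y)\big]\nonumber\\
&\leq\frac1\kappa\sum_y\big\|\nu(y)-\bar q(y)\big\|\;
\big\|\BBE[q_0(y)-\bar q(y)|Y^{-1},Z^0]\big\|.
\label{eq:product}
\end{align}
By Pinsker's inequality and~(\ref{eq:budget}), the square of the first norm is at most
$\frac12I(Y_0;Z^0|Y^{-1})\leq\frac12H(\Zp)$.

For the second norm, let $\mathcal F_j=\sigma(X^{-j},Y^{-1})$ and
$m_j=\BBE[q_0(y)|\mathcal F_j]$, for $j\geq0$. Then $m_0=q_0(y)$ and
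$\BBE[m_j|Y^{-1}]=\bar q(y)$, so case~$(a)$ of Lemma~\ref{lem:mixing}~$(ii)$ gives
$|m_j-\bar q(y)|\leq K\eta\theta^j$. Hence,
$$
q_0(y)-\bar q(y)=\sum_{j\geq0}d_j,\qquad d_j=m_j-m_{j+1},\qquad|d_j|\leq K\eta\theta^j.
$$
Given $\mathcal F_{j+1}$, the variable $d_j$ is a function of $X_{-j}$ with mean zero.
Pinsker's inequality, applied conditionally on $\mathcal F_{j+1}$, gives,
$$
\big\|\BBE[d_j|Y^{-1},Z^0]\big\|^2\leq\big\|\BBE[d_j|\mathcal F_{j+1},\Zp]\big\|^2
\leq2(K\eta\theta^j)^2\,I(X_{-j};\Zp|\mathcal F_{j+1}).
$$
Since $\mathcal F_{j+1}=\sigma(V^{-j-1},Y_{-j}^{-1})$, the chain rule
and~(\ref{eq:budget}) show that,
$$
I(X_{-j};\Zp|\mathcal F_{j+1})\leq I(V_{-j}^0;\Zp|V^{-j-1})\leq(j+1)H(\Zp).
$$
Summing over $j$, the second norm in~(\ref{eq:product}) is at most
$K\eta\sqrt{H(\Zp)}$. So~(\ref{eq:product}) is at most $K\eta H(\Zp)$, and
$\eta\leq K\sqrt I$ by Lemma~\ref{lem:mixing}~$(i)$.

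\head{Part $(ii)$.}
We choose the functions in Lemma~\ref{lem:perturb} so that the double sum
in~(\ref{eq:cancel}) cancels the dependence of $q_j$ on $\Xp$. For
$1\leq i\leq j\leq n$ and $\zeta=\zeta_0^k\in A^{k+1}$, let $h_{i,j}(\zeta;y)$ be the
expectation in case~$(b)$ of Lemma~\ref{lem:mixing}~$(ii)$ when $X_{i-k}^i=\zeta$.
Apart from $\zeta$ and $y$, it depends only on $Y_1^{j-1}$ and the fixed state $s$.
Fix a string $\zeta^*$. For the index $u=(i,\zeta)$, define,
\begin{align*}
a_{u,i}(x)&=\eta^{1/2}\,p_i(x)\,\IND_{\{X_{i-k}^{i-1}=\zeta_0^{k-1}\}}
\big(\IND_{\{x=\zeta_k\}}-p_i(\zeta_k)\big),\\
b_{u,j}(y)&=\eta^{-1/2}\big(h_{i,j}(\zeta;y)-h_{i,j}(\zeta^*;y)\big),\qquad j\geq i,
\end{align*}
and let all other $a_{u,\cdot}$ and $b_{u,\cdot}$ be zero. These functions sum to zero
over $x$ and $y$, respectively. Also $|a_{u,i}|\leq\eta^{1/2}$ and
$|b_{u,j}|\leq K\eta^{1/2}\theta^{j-i}$. So we may take $\sigma=K\sqrt\eta$, which is
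at most $\kappa/8$ when $I$ is small enough. For $i\leq j$,
$$
\sum_u\frac{a_{u,i}(X_i)}{p_i(X_i)}\,b_{u,j}(y)
=h_{i,j}(X_{i-k}^i;y)-\sum_xp_i(x)\,h_{i,j}\big((X_{i-k}^{i-1},x);y\big).
$$
For $i\geq2$, the last sum equals $h_{i-1,j}(X_{i-1-k}^{i-1};y)$. For $i=1$, it does not
depend on $X_1^n$. Since $h_{j,j}(X_{j-k}^j;y)=q_j(y)$, the sum over $i$
in~(\ref{eq:cancel}) telescopes, and $q_j^W(y)$ is a function of $(y,Y_1^{j-1},W)$ up
to an error $O(\sigma^4)$. As $q_j^W\geq3\kappa/4$, this gives,
$$
I(Y_j;X_1^j|Y_1^{j-1},W)=O(\sigma^8)=O(\eta^4).
$$
Together with Lemma~\ref{lem:perturb}~$(ii)$ and Chebyshev's inequality, this
verifies~(\ref{eq:hyp}) with $R=K\eta$ and $\delta=K\eta^4$. For small $I$ we have
$R<\log2$. Lemma~\ref{lem:compress} with $t=2$, and the bound $\eta\leq K\sqrt I$,
complete the proof of~$(ii)$.

\head{Part $(iii)$.}
The lower bound follows from~$(i)$. For small $I$, part~$(ii)$ and
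Proposition~\ref{prop:exact} give $\Cost\leq K\sqrt I+KI^{2/3}\log(1/I)$, which is
$O(\sqrt I)$. For the remaining values of $I$, use $\Cost\leq\log\ell$. \qed

Finally, we verify the upper bound for Markov triples stated in the concluding
remarks. Suppose $\pi=\eta/\kappa\leq1/2$, and let
$q^0(y|y_{-k}^{-1})=q(y|\zeta^*,y_{-k}^{-1})$. Then $q\geq(1-\pi)q^0$, so
$q=(1-\pi)q^0+\pi q^1$ for some kernel $q^1$. Generate each $Y_i$ from this mixture,
setting $Z_i=*$ if $q^0$ is used and $Z_i=Y_i$ otherwise. The triple is Markov of
order at most $k$, its CCDI rate is zero, and
$H(\Zp)\leq h_2(\pi)+\pi\log\ell=O(\sqrt I\log(1/I))$.

\subsection{Proof of Proposition~\ref{prop:cov}}
\label{app:cov}

If $P$ and $P'$ are laws on $\{-1,1\}$ with means $m$ and $m'$, then Taylor's theorem
in $m$ gives,
\begin{equation}
\frac{(m-m')^2}{2}\leq D(P\|P')\leq\frac{(m-m')^2}{2(1-\max\{m^2,m'^2\})}.
\label{eq:signs}
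\end{equation}
For~$(i)$, define,
$$
\bar X_i=\BBE[X_i|\Yp,\Zp]-\BBE X_0,\qquad\bar Y=\BBE[Y_0|Y^{-1},Z^0]-\BBE Y_0.
$$
By~(\ref{eq:signs}), the mean square difference between
$\BBE[Y_0|X^0,Y^{-1},Z^0]$ and $\BBE[Y_0|Y^{-1},Z^0]$ is at most
$2I(\Xp\to\Yp\|\Zp)$. Since $T$ is a zero-mean function of $X^0$,
$$
\sum_j\phi_jr_j=\BBE[TY_0]\leq\BBE[T\bar Y]+\sqrt{2\,\BBE(T^2)\,I(\Xp\to\Yp\|\Zp)}.
$$
Conditioning on $(\Yp,\Zp)$ shows that
$\BBE[T\bar Y]=\BBE[\bar Y\sum_j\phi_j\bar X_{-j}]$. The sequence $\{\bar X_i\}$ is
stationary, so its spectral representation and the bound on $\phi$ give
$\BBE(\sum_j\phi_j\bar X_{-j})^2\leq\BBE\bar X_0^2$. Using~(\ref{eq:signs}) again,
\begin{align}
\BBE[T\bar Y]\leq\tfrac12\BBE\bar X_0^2+\tfrac12\BBE\bar Y^2
&\leq I(X_0;\Yp,\Zp)+I(Y_0;Y^{-1},Z^0)\nonumber\\
&=H(X_0)+H(Y_0)-H(X_0|\Yp,\Zp)-H(Y_0|Y^{-1},Z^0).
\label{eq:twoterms}
\end{align}
On the other hand, by~(\ref{eq:chain}) and the chain rule,
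\begin{align*}
H(\Xp,\Yp)\leq H(\Xp,\Yp,\Zp)
&=H(X_0|X^{-1},\Yp,\Zp)+H(Y_0|Y^{-1},Z^0)+H(Z_0|Y^{-1},Z^{-1})\\
&\leq H(X_0|\Yp,\Zp)+H(Y_0|Y^{-1},Z^0)+H(\Zp).
\end{align*}
So~(\ref{eq:twoterms}) is at most $H(\Zp)+\Gamma$, which proves~$(i)$.

For~$(ii)$, take instead $\bar X_i=\BBE[X_i|\Zp]-\BBE X_0$ and
$\bar Y=\BBE[Y_0|\Zp]-\BBE Y_0$. Conditional independence gives
$\BBE[TY_0]=\BBE[\bar Y\sum_j\phi_j\bar X_{-j}]$, which as before is at most
$I(X_0;\Zp)+I(Y_0;\Zp)$. The result follows because, by~(\ref{eq:chain}),
$H(\Xp,\Yp)\leq H(\Zp)+H(X_0|\Zp)+H(Y_0|\Zp)$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

By~(\ref{eq:modelX}) and~(\ref{eq:modelY}), all transition probabilities are
$\frac14+O(\epsilon)$. So the law of any block of $\Vp$ of fixed length, given the
values preceding it, is uniform up to a factor $1+O(\epsilon)$. In particular,
$\BBE[X_{-j}|Y^{-1}]=O(\epsilon)$ for $0\leq j\leq k$. Hence,
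$$
\BBE[Y_0|X^0,Y^{-1}]-\BBE[Y_0|Y^{-1}]=\epsilon\sum_jc_jX_{-j}+O(\epsilon^2),
$$
and~$(i)$ follows from~(\ref{eq:signs}).

\head{Lower bounds.}
Fix $\rho\geq0$ and a finitely supported $\phi\in\mathcal S$, and let
$\delta=\frac12\epsilon^2\rho^2$. The same approximate uniformity gives
$r_j=\epsilon c_j+O(\epsilon^2)$ for each $j\geq0$, and $\BBE(T^2)\to\|\phi\|_2^2$.
By~(\ref{eq:signs}),
$$
\Gamma\leq2\log2-H(X_0|V^{-1})-H(Y_0|X^0,Y^{-1})=O(\epsilon^2).
$$
Proposition~\ref{prop:cov}~$(i)$ therefore gives
$\liminf_{\epsilon\to0}\Cost_\delta/\epsilon\geq\langle c,\phi\rangle-\rho\|\phi\|_2$.
Taking the supremum over $\phi$ and using~(\ref{eq:Lambda}) proves the lower bounds
in~$(ii)$ and~$(iii)$.

\head{Upper bounds.}
Fix a finitely supported sequence $d=(d_0,d_1,\ldots)$, and let $e=c-d$. By increasing
$k$, we may assume that $d$ is supported on $\{0,\ldots,k\}$. Constants below may depend
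on $d$ and on the family of chains, but not on $\epsilon$, $n$ or $s$.

Let $M$ be optimal in~(\ref{eq:nuclear}) for $e$. Its singular value decomposition gives
vectors $\alpha^{(r)},\beta^{(r)}$, $0\leq r\leq k$, indexed by $\{0,\ldots,k\}$ and
extended by zeros, such that,
$$
M_{j,i}=\sum_r\beta_j^{(r)}\alpha_i^{(r)},\qquad
\sum_r\|\alpha^{(r)}\|_2^2=\sum_r\|\beta^{(r)}\|_2^2=\|e\|_*.
$$
Apply Lemma~\ref{lem:perturb} with indices $u=(l,r)$, $1-k\leq l\leq n$, and with,
$$
a_{u,i}(x)=\tfrac12\sqrt\epsilon\,\alpha^{(r)}_{i-l}\,x,\qquad
b_{u,j}(y)=\tfrac12\sqrt\epsilon\,\beta^{(r)}_{j-l}\,y.
$$
Since $\eta=O(\epsilon)$, we may take $\kappa=1/8$ and $\sigma=K\sqrt\epsilon$ for
small $\epsilon$. For $i\leq j$,
$$
\sum_u\frac{a_{u,i}(X_i)}{p_i(X_i)}\,b_{u,j}(y)
=\frac{\epsilon X_iy}{4p_i(X_i)}\sum_lM_{j-l,i-l}
=\frac{\epsilon}{2}\,e_{j-i}X_iy\,\big(1+O(\epsilon)\big).
$$
By~(\ref{eq:modelY}) and~(\ref{eq:cancel}), for $j>k$ the mean of $q_j^W$ is therefore,
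$$
m_j(Y_1^{j-1},W)+\epsilon\sum_{l=0}^kd_lX_{j-l}+O(\epsilon^2),
$$
for some function $m_j=O(\sqrt\epsilon)$. The conditional mutual information
$I(Y_j;X_1^j|Y_1^{j-1},W)$ is at most the expected relative entropy between $q_j^W$ and
the law with mean $m_j$. By~(\ref{eq:signs}) and the approximate uniformity of
$X_{j-k}^j$,
\begin{equation}
I(Y_j;X_1^j|Y_1^{j-1},W)\leq\tfrac12\epsilon^2\big(\|d\|_2+K\epsilon\big)^2,\qquad j>k.
\label{eq:residual}
\end{equation}
The first $k$ terms do not affect the limit in~(\ref{eq:hyp}).

Next we bound the information density. The proof of Lemma~\ref{lem:perturb} showed that
$\hat\xi_{u,r}=O(\sqrt\epsilon)$. So~(\ref{eq:signs}) gives,
$$
D(p_i^W\|p_i)+D(q_i^W\|q_i)\leq
\frac\epsilon2\Big(\sum_{l,r}\xi_{(l,r)}\alpha^{(r)}_{i-l}\Big)^2
+\frac\epsilon2\Big(\sum_{l,r}\xi_{(l,r)}\beta^{(r)}_{i-l}\Big)^2+K\epsilon^{3/2}.
$$
As $i$ varies, each of the two squares forms a bounded $k$-dependent sequence with mean
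$\|e\|_*$. By Chebyshev's inequality and Lemma~\ref{lem:perturb}~$(ii)$, the first
condition in~(\ref{eq:hyp}) holds with $R=\epsilon\|e\|_*+K\epsilon^{3/2}$. For small
$\epsilon$, Lemma~\ref{lem:compress} and~(\ref{eq:residual}) now produce an exogenous
binary process $\Zp$ with,
\begin{equation}
H(\Zp)\leq\epsilon\|c-d\|_*+K\epsilon^{3/2},\qquad
I(\Xp\to\Yp\|\Zp)\leq\tfrac12\epsilon^2\big(\|d\|_2+K\epsilon\big)^2.
\label{eq:final}
\end{equation}

If $\rho>0$, then $\|\cdot\|_*\leq\|\cdot\|_2$ lets us choose a finitely supported $d$
with $\|d\|_2<\rho$ and $\|c-d\|_*$ arbitrarily close to $\Lambda(c,\rho)$.
So~(\ref{eq:final}) gives
$\limsup_{\epsilon\to0}\Cost^{\rm ex}_\delta/\epsilon\leq\Lambda(c,\rho)$, which
completes~$(iii)$. For~$(ii)$, take $d=0$. The residual in~(\ref{eq:final}) is then
$O(\epsilon^4)$, and Proposition~\ref{prop:exact} gives,
$$
\Cost(\Xp\to\Yp)\leq\epsilon\|c\|_*+O\big(\epsilon^{4/3}\log(1/\epsilon)\big),
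$$
as required. \qed

\begin{thebibliography}{99}

\bibitem{AF}
L.A. Alexandre and K. Finc.
Directed brain--body graphs across timescales: Rate-matched Granger causality with
per-edge robustness values. arXiv:2611.31440, 2026.

\bibitem{cornfield}
J. Cornfield, W. Haenszel, E.C. Hammond, A.M. Lilienfeld, M.B. Shimkin, and E.L. Wynder.
Smoking and lung cancer: Recent evidence and a discussion of some questions.
{\em J. Natl. Cancer Inst.}, 22(1):173--203, 1959.

\bibitem{cuff}
P. Cuff. Distributed channel synthesis.
{\em IEEE Trans. Inform. Theory}, 59(11):7071--7096, 2013.

\bibitem{DV}
P. Ding and T.J. VanderWeele. Sensitivity analysis without assumptions.
{\em Epidemiology}, 27(3):368--377, 2016.

\bibitem{duren}
P.L. Duren. {\em Theory of $H^p$ spaces}. Academic Press, New York, NY, 1970.

\bibitem{finkelstein}
N. Finkelstein, B. Zjawin, E. Wolfe, I. Shpitser, and R.W. Spekkens.
Entropic inequality constraints from $e$-separation relations in directed acyclic
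graphs with hidden variables. arXiv:2107.07087, 2021.

\bibitem{HV}
T.S. Han and S. Verd\'u. Approximation theory of output statistics.
{\em IEEE Trans. Inform. Theory}, 39(3):752--772, 1993.

\bibitem{huang}
S.-L. Huang, X. Xu, L. Zheng, and G.W. Wornell.
A local characterization for Wyner common information.
In {\em IEEE International Symposium on Information Theory}, 2020.

\bibitem{kocaoglu}
M. Kocaoglu, S. Shakkottai, A.G. Dimakis, C. Caramanis, and S. Vishwanath.
Applications of common entropy for causal inference.
In {\em Advances in Neural Information Processing Systems}, volume~33, 2020.

\bibitem{KS}
I. Kontoyiannis and M. Skoularidou.
Estimating the directed information and testing for causality.
{\em IEEE Trans. Inform. Theory}, 62(11):6053--6067, 2016.

\bibitem{kramer}
G. Kramer. {\em Directed information for channels with feedback}.
PhD thesis, ETH Zurich, 1998.

\bibitem{KLE}
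G.R. Kumar, C.T. Li, and A. El Gamal. Exact common information.
In {\em IEEE International Symposium on Information Theory}, 2014.

\bibitem{landau}
E. Landau. Absch\"atzung der Koeffizientensumme einer Potenzreihe.
{\em Arch. Math. Phys.}, 21:42--50, 250--255, 1913.

\bibitem{massey}
J.L. Massey. Causality, feedback and directed information.
In {\em International Symposium on Information Theory and its Applications},
pages 303--305, 1990.

\bibitem{rudin}
W. Rudin. Some theorems on Fourier coefficients.
{\em Proc. Amer. Math. Soc.}, 10:855--859, 1959.

\bibitem{schur}
I. Schur. \"Uber Potenzreihen, die im Innern des Einheitskreises beschr\"ankt sind.
{\em J. Reine Angew. Math.}, 147:205--232, 1917.

\bibitem{sion}
M. Sion. On general minimax theorems. {\em Pacific J. Math.}, 8:171--176, 1958.

\bibitem{sula}
E. Sula and M. Gastpar. On Wyner's common information in the Gaussian case.
arXiv:1912.07083, 2019.

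\bibitem{TGSK}
A. Theocharous, G.G. Gregoriou, P. Sapountzis, and I. Kontoyiannis.
Temporally causal discovery tests for discrete time series and neural spike trains.
arXiv:2305.14131, 2023.

\bibitem{wyner}
A.D. Wyner. The common information of two dependent random variables.
{\em IEEE Trans. Inform. Theory}, 21(2):163--179, 1975.

\bibitem{YT}
L. Yu and V.Y.F. Tan. On exact and $\infty$-R\'enyi common informations.
{\em IEEE Trans. Inform. Theory}, 66(6):3366--3406, 2020.

\end{thebibliography}

\end{document}
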